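# Random-Matrix Distributions of Widths and Conductance Peaks in Quantum Dots without Contour Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Alhassid–Lewenkopf distributions of resonance widths and conductance peaks in the Coulomb blockade regime, for conserved and for broken time-reversal symmetry. As in the original work, the eigenvector is uniformly distributed on a sphere whose dimension tends to infinity, and the two leads are uncorrelated with each other. Each lead may have any fixed number of channels and any positive definite correlation matrix. In polar coordinates, two real channels act as one complex channel with a random mean width. The orthogonal distributions are therefore angular averages of the unitary ones. When neighboring eigenvalues are paired, the average factorizes into elementary integrals. This gives the closed expressions for non-degenerate eigenvalues with no Fourier inversion and no branch cuts, and we prove that the degenerate cases are their pointwise limits.

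## I. INTRODUCTION

A quantum dot that is weakly coupled to two leads conducts through isolated resonances. As the gate voltage is varied, the conductance goes through a series of peaks, and the height of each peak is set by the amplitude of one eigenfunction at the contacts. For a chaotic or weakly disordered dot these amplitudes are modeled by random matrix theory. The Gaussian orthogonal ensemble (GOE) applies when time-reversal symmetry is conserved, and the Gaussian unitary ensemble (GUE) when it is broken.

The peak distribution for one-channel leads was found by Jalabert, Stone and Alhassid [1] and later observed [2]. Supersymmetry gave a second derivation and an extension to two channels in the unitary case [3]. Alhassid and Lewenkopf [4,5] then solved the model for any number of correlated and non-equivalent channels in each of two mutually uncorrelated leads.

Their derivation, reviewed in Ref. [6], integrates out the eigenvector and then inverts the characteristic function of the width. For the GUE this is a residue calculation. For the GOE every channel contributes a square-root branch point, and the contour has to be deformed around all of them while the phase of the integrand is followed. The GOE result is known in statistics as Smirnov's formula [7]. Recent derivations of formulas of this type also work with branches of complex square roots [8,9], and a recent survey presents these roots as the obstacle to using partial fractions [10].

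In this paper we remove the square roots by a change of variables, so that one partial fraction expansion serves both ensembles. The assumptions are those of Ref. [5]: a uniformly distributed eigenvector of large dimension and mutually uncorrelated leads.

Several ingredients are known. Writing a random unit vector as a normalized Gaussian vector is classical [11], as is the use of partial fractions for complex Gaussian variables [10]. Romero-Jerez and Lopez-Martinez [12] showed that a weighted sum of *two* squared real Gaussians is an exponential variable with a random mean, and used this to transfer results from the complex to the real case. Theirs is the closest earlier idea. Bausch [13] grouped $\chi^2$ variables in pairs for numerical purposes. The Bessel integral in Section III D is that of Ref. [5]. The step that we have not found elsewhere is to pair *neighboring* eigenvalues, so that the random means never cross, and then to average the partial fraction coefficients. This step replaces the whole branch-cut analysis.

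Section II fixes the notation. Section III states the assumptions and contains the complete proof. Section IV compares the formulas with those printed in Ref. [5].

## II. CONDUCTANCE PEAKS AND CHANNEL AMPLITUDES

When $k_BT$ is much larger than the resonance widths and much smaller than the level spacing $\Delta$, the height of a peak is $(e^2/h)(\pi/2k_BT)\,g$, where [14]

$$
g=\frac{\Gamma^l\,\Gamma^r}{\Gamma^l+\Gamma^r},\qquad \Gamma^{l(r)}=\sum_{c\,\in\, l(r)}|\gamma_c|^2 . \tag{1}
$$

Here $\gamma_c$ is the amplitude for decay into channel $c$ of the left or right lead. It is linear in the resonance wavefunction $\Psi$,

$$
\gamma_c=\int d\sigma_c(\mathbf r)\,\Psi(\mathbf r), \tag{2}
$$

with $\sigma_c$ a finite measure on the contact, real in the orthogonal case. For an extended lead, $d\sigma_c$ is a constant times $\Phi_c^*\,dS$, where $\Phi_c$ is a transverse mode. For a point contact, $\sigma_c$ is a mass $(\alpha_c\mathcal A\Delta/\pi)^{1/2}$ at $\mathbf r_c$, where $\mathcal A$ is the area of the dot and $\alpha_c$ is a coupling constant.

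Expanding $\Psi=\sum_{\mu=1}^N\psi_\mu\rho_\mu$ in fixed waves $\rho_\mu$ gives

$$
\gamma_c=\langle\phi_c|\psi\rangle,\qquad \phi_{c\mu}^*=\int d\sigma_c\,\rho_\mu . \tag{3}
$$

## III. STATISTICAL MODEL

Vectors are real for the GOE ($\beta=1$) and complex for the GUE ($\beta=2$). We make two assumptions.

1. The eigenvector $\psi$ is uniformly distributed on the unit sphere in $N$ dimensions.
2. The leads have fixed numbers of channels, not necessarily equal. As $N\to\infty$, the matrix $\langle\phi_c|\phi_{c'}\rangle/N$ tends to a block diagonal matrix whose blocks $M^l$ and $M^r$ are positive definite.

The vanishing of the off-diagonal block is the assumption of Ref. [5] that the leads are uncorrelated.

We prove that the amplitudes, the widths and $g$ converge in distribution as $N\to\infty$. The limiting amplitudes have the density (4). If the eigenvalues within each lead are distinct, the limiting width has the density (10) or (15), and the limiting $g$ has the density (19) or (20). Otherwise the densities are the pointwise limits of these expressions.

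When only one lead is involved, we write $M$ for its matrix, $\Lambda$ for its number of channels and $w_c^2$ for the eigenvalues of $M$.

### A. Distribution of the Amplitudes

Call a vector $z$ *standard* if its density is proportional to $e^{-\beta|z|^2/2}$. Its components are independent and each $|z_\mu|^2$ has mean one. Its direction is uniform and independent of its length. We may therefore take $\psi=z/|z|$, so that

$$
\gamma_c=\frac{\sqrt N}{|z|}\cdot\frac{\langle\phi_c|z\rangle}{\sqrt N}.
$$

The first factor tends to one in probability, by the law of large numbers. The second factors form a centered Gaussian vector, circular for $\beta=2$, with covariance $\langle\phi_c|\phi_{c'}\rangle/N$. In the limit the two leads are thus independent, and in each of them

$$
P(\gamma)=\Big(\frac{\beta}{2\pi}\Big)^{\beta\Lambda/2}(\det M)^{-\beta/2}\,e^{-\frac\beta2\gamma^\dagger M^{-1}\gamma}. \tag{4}
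$$

The widths and $g$ are continuous functions of the amplitudes, so they converge as well. From now on we work in the limit. Rotating to the eigenbasis of $M$ gives

$$
\Gamma=\sum_{c=1}^{\Lambda}w_c^2\,|\zeta_c|^2, \tag{5}
$$

where $\zeta$ is standard.

### B. The Correlation Matrix for Plane Waves

The rest of the proof holds for any $M$, but for a chaotic dot $M$ can be computed in Berry's plane wave model [15]. Let $\mathbf k_\mu$ have length $k$ and direction $2\pi\mu/N$. Take $\rho_\mu=\mathcal A^{-1/2}e^{i\mathbf k_\mu\cdot\mathbf r}$ for $\beta=2$, and the sum of its real and imaginary parts for $\beta=1$. Then $\mathcal A\,\rho_\mu(\mathbf r)\rho_\mu^*(\mathbf r')$ equals

$$
e^{i\mathbf k_\mu\cdot(\mathbf r-\mathbf r')}\qquad\text{or}\qquad \cos\mathbf k_\mu\cdot(\mathbf r-\mathbf r')+\sin\mathbf k_\mu\cdot(\mathbf r+\mathbf r'),
$$

respectively. The mean over $\mu$ is a Riemann sum for the average over directions, which is $J_0(k|\mathbf r-\mathbf r'|)$ in both cases. The convergence is uniform on bounded sets, so (3) gives

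$$
M_{cc'}=\frac1{\mathcal A}\iint d\sigma_c(\mathbf r)\,d\sigma_{c'}^*(\mathbf r')\,J_0(k|\mathbf r-\mathbf r'|). \tag{6}
$$

For point contacts this is

$$
M_{cc'}=\frac{\Delta}{\pi}\sqrt{\alpha_c\alpha_{c'}}\;J_0(k|\mathbf r_c-\mathbf r_{c'}|). \tag{7}
$$

As in Ref. [5], assumption 2 neglects these entries between different leads, which are small when the leads are many wavelengths apart.

### C. Distribution of the Total Width

Let $w_1>w_2>\dots>w_\Lambda$. Degenerate eigenvalues are treated in Section III E. Two independent real Gaussians of mean zero and variance one can be written in polar coordinates as

$$
\xi=\sqrt{2Y}\cos\theta,\qquad \eta=\sqrt{2Y}\sin\theta, \tag{8}
$$

where $Y$ has density $e^{-Y}$ and $\theta$ is uniform and independent of $Y$.

We begin with the GUE. Each $\zeta_c$ has the form $(\xi+i\eta)/\sqrt2$, so the $|\zeta_c|^2$ are independent copies of $Y$. Consider any sum $\Gamma=\sum_m x_mY_m$ with distinct positive $x_m$. Its Laplace transform has the partial fraction expansion

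$$
\prod_m\frac1{1+sx_m}=\sum_m\frac{C_m}{1+sx_m},\qquad C_m=\prod_{j\ne m}\frac1{1-x_j/x_m}. \tag{9}
$$

Since $1/(1+sx)$ is the transform of $e^{-\Gamma/x}/x$, and the transform determines the density, we obtain

$$
P_{\rm GUE}(\Gamma)=\sum_m\frac{C_m}{x_m}\,e^{-\Gamma/x_m}. \tag{10}
$$

With $x_m=w_m^2$ this is the unitary width distribution.

For the GOE we apply (8) to the pairs $(\zeta_1,\zeta_2),(\zeta_3,\zeta_4),\dots$. If $\Lambda$ is odd, we complete the last pair by a channel with $w_{\Lambda+1}=0$. Equation (5) becomes

$$
\Gamma=\sum_{m=1}^{\lceil\Lambda/2\rceil}x_mY_m,\qquad x_m=p_m\cos^2\theta_m+q_m\sin^2\theta_m, \tag{11}
$$

where $p_m=2w_{2m-1}^2$ and $q_m=2w_{2m}^2$. *At fixed angles, the orthogonal lead is a unitary lead with eigenvalues $x_m$.* Hence $P_{\rm GOE}(\Gamma)$ is the average of (10) over the independent angles.

Because we paired neighbors, the $x_m$ lie in disjoint closed intervals $[q_m,p_m]$, and $x_1>x_2>\cdots$. Each term of (10) is therefore bounded at fixed $\Gamma>0$, and we may average it over the angles in any order.

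In the $m$th term, fix $\theta_m$ and put $\tau=1/x_m$. Every other angle $\theta_j$ occurs in a single factor of $C_m$, namely $1/(1-\tau x_j)$. We average it with the integral

$$
\int_0^{2\pi}\frac{d\theta}{2\pi}\,\frac1{A\cos^2\theta+B\sin^2\theta}=\frac1\pi\int_{-\infty}^{\infty}\frac{dt}{A+Bt^2}=\frac{\operatorname{sgn}A}{\sqrt{AB}}\qquad(AB>0), \tag{12}
$$

where $t=\tan\theta$. Here $A=1-\tau p_j$ and $B=1-\tau q_j$. Both are negative for $j<m$ and both are positive for $j>m$. The average of $C_m$ over the other angles is thus

$$
(-1)^{m-1}\prod_{j\ne m}\big|(1-\tau p_j)(1-\tau q_j)\big|^{-1/2}. \tag{13}
$$

The remaining angle may be taken uniform on $(0,\pi/2)$. From $|dx_m/d\theta_m|=2\sqrt{(p_m-x_m)(x_m-q_m)}$ we find

$$
\frac{1}{x_m}\,\frac{2\,d\theta_m}{\pi}=\frac{d\tau}{\pi\,\big|(1-\tau p_m)(1-\tau q_m)\big|^{1/2}}, \tag{14}
$$

which supplies the factor $j=m$ missing from (13). The full product $\prod_j(1-\tau p_j)(1-\tau q_j)$ is $\det(1-2\tau M)$, and so

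$$
P_{\rm GOE}(\Gamma)=\frac1\pi\sum_{m=1}^{\lceil\Lambda/2\rceil}(-1)^{m-1}\int_{1/2w_{2m-1}^2}^{1/2w_{2m}^2}\frac{e^{-\tau\Gamma}\,d\tau}{\sqrt{|\det(1-2\tau M)|}}. \tag{15}
$$

For odd $\Lambda$ the last upper limit is infinite. This is the orthogonal width distribution.

For two channels, (10) is a difference of two exponentials. In (15), the substitution $\tau=b_++b_-\cos\varphi$ with $b_\pm=(w_2^{-2}\pm w_1^{-2})/4$ gives a Bessel function. The results are

$$
P_{\rm GUE}(\Gamma)=\frac{e^{-\Gamma/w_1^2}-e^{-\Gamma/w_2^2}}{w_1^2-w_2^2},\qquad 
P_{\rm GOE}(\Gamma)=\frac{e^{-b_+\Gamma}I_0(b_-\Gamma)}{2w_1w_2}. \tag{16}
$$

### D. Distribution of the Conductance Peaks

We parametrize the two widths by $\Gamma^l=g(1+e^{u})$ and $\Gamma^r=g(1+e^{-u})$. Then $g$ is the conductance (1), $e^u=\Gamma^l/\Gamma^r$, and the Jacobian is $2g(1+\cosh u)$. Since the leads are independent,

$$
P(g)=2g\int_{-\infty}^{\infty}du\,(1+\cosh u)\,P^l(g+ge^{u})\,P^r(g+ge^{-u}). \tag{17}
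$$

Both (10) and (15) are superpositions of exponentials, so it is enough to evaluate (17) with $e^{-\tau\Gamma^l}$ and $e^{-\tau'\Gamma^r}$ in place of $P^l$ and $P^r$. Put $u=y+u_0$ with $e^{u_0}=\sqrt{\tau'/\tau}$. The exponent becomes $-(\tau+\tau')g-2g\sqrt{\tau\tau'}\cosh y$, and the part of $\cosh u$ that is even in $y$ is $\cosh u_0\cosh y$. The representation $K_\nu(a)=\int_0^\infty e^{-a\cosh y}\cosh\nu y\,dy$, valid for $a>0$ [16], then gives

$$
Q(g;\tau,\tau')=4g\,e^{-(\tau+\tau')g}\left[K_0\big(2g\sqrt{\tau\tau'}\big)+\frac{\tau+\tau'}{2\sqrt{\tau\tau'}}\,K_1\big(2g\sqrt{\tau\tau'}\big)\right]. \tag{18}
$$

In (10) and (15) the rates $\tau$ are bounded away from zero. For such rates and fixed $g>0$, $Q$ decays exponentially in $\tau+\tau'$. All integrals therefore converge absolutely and may be interchanged.

Let $v_c^2$ and $w_d^2$ be the eigenvalues of $M^l$ and $M^r$, and let $C_c^l$ and $C_d^r$ be the corresponding coefficients (9). In the unitary case we obtain

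$$
P_{\rm GUE}(g)=\sum_{c,d}\frac{C_c^l\,C_d^r}{v_c^2\,w_d^2}\;Q\big(g;v_c^{-2},w_d^{-2}\big), \tag{19}
$$

and in the orthogonal case, with the ordering and conventions of (15) in each lead,

$$
P_{\rm GOE}(g)=\sum_{m,m'}\frac{(-1)^{m+m'}}{\pi^2}\int_{1/2v_{2m-1}^2}^{1/2v_{2m}^2}\!d\tau\int_{1/2w_{2m'-1}^2}^{1/2w_{2m'}^2}\!d\tau'\,
\frac{Q(g;\tau,\tau')}{\sqrt{|\det(1-2\tau M^l)\det(1-2\tau' M^r)|}}. \tag{20}
$$

### E. Degenerate Eigenvalues

Let $X$ be either $\Gamma$ or $g$, and let $\zeta$ collect the standard variables of the one or two leads involved. Since $X$ is homogeneous of degree two in $\zeta$, we have $X=|\zeta|^2U$. The factor $U$ depends only on the direction of $\zeta$, is almost surely positive, and is continuous in the eigenvalues. If $f$ is the gamma density of $|\zeta|^2$, then

$$
P(X)=\frac1X\,\overline{h(X/U)},\qquad h(r)=rf(r), \tag{21}
$$

where the bar is the average over directions.

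The function $h$ is bounded and continuous. By dominated convergence, (21) is jointly continuous in $X>0$ and in the positive eigenvalues, whether or not they are distinct. For distinct eigenvalues, (10), (15), (19) and (20) are also continuous in $X>0$, so they agree with (21) at every point. The densities for degenerate eigenvalues are therefore their pointwise limits, however the degeneracy is approached.

In particular, for $M=w^2I$ and $X=\Gamma$ we have $U=w^2$. Then $\beta\Gamma/w^2$ has the $\chi^2$ distribution with $\beta\Lambda$ degrees of freedom. This completes the proof.

## IV. COMPARISON WITH EARLIER RESULTS AND CONCLUSIONS

Equations (10), (15), (19) and (20) are the distributions of Ref. [5], apart from three misprints in its arXiv version.

- The signs $(-1)^{m-1}$ and $(-1)^{m+m'}$ are missing there from the orthogonal formulas, although the text mentions a change of sign. Without them (15) would be a positive decreasing function of $\Gamma$. For $\Lambda\ge3$ this is impossible, since (21) shows that $P(\Gamma)\to0$ as $\Gamma\to0$.
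- The prefactor of the unitary peak distribution is printed as $16g$ instead of $4g$. For one-channel leads with unit mean widths, (19) gives $4ge^{-2g}[K_0(2g)+K_1(2g)]$, in agreement with Ref. [1].
- The exponent in the orthogonal peak distribution is printed with $\tau-\tau'$ instead of $\tau+\tau'$.

In conclusion, for a uniformly distributed eigenvector of large dimension and mutually uncorrelated leads, the width and peak distributions of both ensembles follow from the single expansion (9). The passage from the unitary to the orthogonal case takes only polar coordinates and the integral (12). Even and odd numbers of channels are handled together, and the alternating sign simply counts the pairs of eigenvalues above a given pair.
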